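# Exact Constrained Optimal Consensus at an Exponential Rate without Memory or High Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of agents must meet at the minimizer of a sum of private convex costs, and each agent must obey its private inequality constraints along the way. Known exponentially convergent protocols use auxiliary states, discontinuous or growing gains, or prescribed starting points. We show that none of these is needed. For single- and double-integrator agents on any connected undirected graph, we construct a feedback that depends only on time, the agent's own state and the relative positions of its neighbors. It is bounded and Lipschitz in the state, uniformly in time. It never violates a constraint, and it converges exponentially to the exact optimum. A periodic version settles to accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$ with a gain independent of $\varepsilon$, and this order is optimal. In contrast, a protocol that amplifies perturbations by at most a fixed factor needs time of order $1/\varepsilon$.

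## 1. Introduction

Consensus under private convex constraints can be reached by combining averaging with projections (Nedić, Ozdaglar and Parrilo, 2010; Shi, Johansson and Hong, 2013). Such protocols are memoryless and have bounded gains. If the meeting point must also minimize a sum of costs, one can add gradient terms with vanishing weights (Nedić, Ozdaglar and Parrilo, 2010; Qiu, Liu and Xie, 2016). Convergence is then slow. Even for smooth, strongly convex, unconstrained problems, the rate for this type of method is $O(1/t)$ (Choi and Kim, 2022).

Faster methods use an additional resource. Kia, Cortés and Martínez (2015) add integral states. Ma, Liang and Hong (2024) exchange auxiliary states and keep linear agents inside a common safe set. Rahili and Ren (2017), Sun and Ren (2020), and Li, Zeng, Liang and Hong (2020) use discontinuous coupling, and the last of these obtain exponential convergence with constraints. The zero-gradient-sum flow of Lu and Tang (2012) needs a special initialization. Berahas et al. (2019) insert more and more averaging rounds between gradient steps. Their sampled iterates converge, but each gradient step generally scatters the agents by a nonvanishing amount. For linear time-invariant iterations, Sundararajan, Van Scoy and Lessard (2018, Corollary 6) prove that one state per agent cannot give the exact optimum.

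Adibzadeh, Suratgar, Menhaj and Zamani (2017) aim at a protocol that works from relative positions and keeps first- and second-order agents feasible. Their single-integrator law has a finite-gain $\tanh$ coupling, and its consensus guarantee leaves a residual error. Their memoryless laws are analyzed for equal Hessians and a common constraint. For distinct constraints, they add signum-driven estimators whose outputs are exchanged. This leads to our question:

> How well can such agents do if they keep a finite gain and have no internal states at all?

We show that they can converge exactly and exponentially, with distinct Hessians and distinct nonlinear constraints. To our knowledge, no rate better than $O(1/t)$ has been published for this class. The agents gather into a very small formation and use its shape to store the dual variables of the problem. One agent converts the result into a tiny displacement, and its neighbor amplifies that displacement until it reaches the optimum. We also prove that, without memory or high gain, such a rate requires an aperiodic clock, unbounded amplification of perturbations and, for single integrators, the breaking of an established consensus.

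Several ingredients are known. Storing numbers in relative positions is a technique from the theory of oblivious robots (Di Luna et al., 2017), where the rules are discrete and have no Lipschitz bound. Time-varying feedback is a classical way around obstructions to continuous stabilization (Coron, 1992). Our first phase is projected consensus on tightened sets, and tightening is also used by Ma et al. (2024). Our second phase runs the dual gradient flow underlying Lu and Tang (2012). The contribution is to carry out this computation, and act on its result, through safe motion with a fixed gain, together with the lower bounds.

Section 2 collects the tools. Sections 3 and 4 treat single and double integrators. Section 5 gives an example and the lower bounds, and Section 6 concludes. One error bound is proved in the Appendix.

## 2. Notations and Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$. For a list $X=(X_1,X_2,\dots)$ of vectors in $\mathbb R^n$ and a point $y\in\mathbb R^n$, put $\|X\|=\max_j|X_j|$ and $\|X-y\|=\max_j|X_j-y|$. Matrices act on lists blockwise. The upper right derivative is $D^+$.

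The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem and the graph, but not on time, the initial state or the epoch parameter $T$ introduced below.

### 2.2 Graph Theory

Consider a connected undirected graph on $N\ge2$ nodes. Choose a leaf of a spanning tree, label it 1, and label its tree neighbor 2. Our protocol ignores all other edges at node 1, which leaves the graph connected. In the remaining graph, $\mathcal N_i$ is the neighbor set of node $i$, $d_i=|\mathcal N_i|$, $d=\max_i d_i$, and $L$ is the Laplacian. Thus $\mathcal N_1=\{2\}$.

The matrix $L$ is positive definite on
$$S=\Big\{\lambda\in(\mathbb R^n)^N:\sum_i\lambda_i=0\Big\}.$$
We equip $S$ with the inner product $\langle a,b\rangle_*=a^\top L^{-1}b$.

### 2.3 Convex Optimization

We use the KKT conditions under Slater's condition and the following standard facts.

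**Lemma 2.1.** *Let $h$ be continuous and $\sigma$-strongly convex on a nonempty compact convex set $\Omega$. Put $h^*(\lambda)=\max_{y\in\Omega}\{\lambda^\top y-h(y)\}$, and let $P(\lambda)$ be the maximizer. Then $h^*$ is convex, $\nabla h^*=P$ is $1/\sigma$-Lipschitz, and*
$$h^*(\lambda)\ge\lambda^\top y-h(y)+\tfrac\sigma2|P(\lambda)-y|^2,\qquad y\in\Omega. \tag{1}$$

**Lemma 2.2** (Hoffman, 1952). *If two polyhedra $J,J'$ intersect, there is $C$ such that $\operatorname{dist}(z,J\cap J')\le C\operatorname{dist}(z,J)$ for all $z\in J'$.*

### 2.4 Stability of Dynamical Systems

Let $F(t,X)$ be piecewise continuous in $t$ and $K$-Lipschitz in $X$. Let $\varphi_{t,s}$ be its flow from time $s$ to time $t$. Suppose that an absolutely continuous curve $Z$ satisfies $\|\dot Z-F(t,Z)\|\le K\nu(t)$, with $\nu$ nonincreasing. Grönwall's inequality gives
$$\|\varphi_{t,s}(Y)-Z(t)\|\le\big(\|Y-Z(s)\|+\nu(s)\big)e^{K(t-s)}-\nu(s). \tag{2}$$
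If all the maps $\varphi_{t,s}$ with $t\ge s$ are $\Gamma$-Lipschitz, then also
$$\|\varphi_{t,s}(Z(s))-Z(t)\|\le\Gamma K\int_s^t\nu(r)\,dr, \tag{3}$$
because the curve $r\mapsto\varphi_{t,r}(Z(r))$ has speed at most $\Gamma K\nu(r)$.

The next lemma is the usual consequence of a Polyak–Łojasiewicz inequality.

**Lemma 2.3.** *Let $\Phi\ge0$ be a function on a Euclidean space, with bounded sublevel sets and an $\ell$-Lipschitz gradient $G$. Suppose that on each bounded set $\Phi\le C|G|^2$ for some $C$. Then the solutions of*
$$\dot\lambda=-G(\lambda)\qquad\text{and of}\qquad\ddot\lambda+\dot\lambda=-G(\lambda)$$
*satisfy $|\lambda(s)|\le C$ and $\Phi(\lambda(s))+|\dot\lambda(s)|^2\le Ce^{-cs}$, uniformly over bounded sets of initial data.*

*Proof.* Since $\Phi\ge0$, we have $|G|^2\le2\ell\Phi$. For the first equation, $\dot\Phi=-|G|^2$. The solution therefore stays in a bounded set, on which $\dot\Phi\le-c\Phi$.

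For the second equation, $H=\Phi+\frac12|\dot\lambda|^2$ satisfies $\dot H=-|\dot\lambda|^2$, which again gives boundedness. Put $V=H+\eta\langle G,\dot\lambda\rangle$ with $\eta=1/(2\ell+2)$. Then $H/2\le V\le3H/2$, and almost everywhere
$$\dot V\le-\left(1-\eta\ell-\tfrac\eta2\right)|\dot\lambda|^2-\tfrac\eta2|G|^2\le-cV.\qquad\square$$

## 3. Optimal Consensus for Single-integrator Dynamics

The agents obey $\dot x_i=u_i$ in $\mathbb R^n$. Agent $i$ knows a cost $f_i$ and finitely many constraint functions $g_{ik}$. The task is to meet at the solution $x^*$ of
$$\min_y\sum_{i=1}^Nf_i(y)\quad\text{subject to}\quad y\in\bigcap_i\Omega_i,\qquad\Omega_i=\{y:g_{ik}(y)\le0\ \text{for all }k\}. \tag{4}$$

*Assumption 1.* The functions $f_i,g_{ik}$ are convex and $C^2$ on $\mathbb R^n$, the Hessians of the $f_i$ are positive definite, and the sets $\Omega_i$ are bounded.

*Assumption 2 (Slater's condition).* There are $y^\circ$ and $\gamma>0$ such that $g_{ik}(y^\circ)\le-\gamma$ for all $i,k$.

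*Assumption 3.* The graph is undirected and connected.

These assumptions hold throughout. We need neither strict complementarity nor independence of the active constraints. Boundedness can be arranged by adding a large ball as a constraint. Fix $\sigma\in(0,1]$ such that each $f_i$ is $\sigma$-strongly convex on $\Omega_i$, and fix $R$ such that $|y|\le R$ on every $\Omega_i$.

**Definition 3.1.** A protocol is *memoryless* if $u_i$ is a function of time, the state of agent $i$ and the relative positions of its neighbors, and is piecewise continuous in time. This function may depend on $i$, the graph, common design parameters and the agent's own cost and constraints.

The protocol has *gain* $K$ if the closed-loop vector field is $K$-Lipschitz in $\|\cdot\|$ at every time. A state is *admissible* if $x_i\in\Omega_i$ for all $i$. The protocol *settles to accuracy $\varepsilon$ in time $\tau$* if every solution starting from an admissible state, at any time $t_0\ge0$, satisfies $\|x(t)-x^*\|\le\varepsilon$ for all $t\ge t_0+\tau$.

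Let $\Pi_i$ be the projection onto $\Omega_i$. Our control law is
$$u_i=\Pi_i(q_i)-x_i, \tag{5}$$
where the target $q_i$ follows a fixed timetable. Time is divided into epochs. Each epoch has a parameter $T\ge1$, which sets a margin and a length scale:
$$\mu=e^{-T},\qquad\delta=e^{-2T}.$$

Let $\Pi_i^\mu$ be the projection onto $\Omega_i^\mu=\{y:g_{ik}(y)\le-\mu\ \text{for all }k\}$. If this set is empty, use $\Pi_i$ instead. Define
$$m_i=\frac1{d_i}\sum_{j\in\mathcal N_i}x_j,\qquad\lambda_i=\frac1\delta\sum_{j\in\mathcal N_i}(x_j-x_i),$$
$$P_i(\zeta)=\arg\min_{y\in\Omega_i}\{f_i(y)-\zeta^\top y\},$$
$$Q_s(\zeta,m)=\arg\min_{y\in\Omega_1}\Big\{e^{-s}f_1(y)+\frac{1-e^{-s}}2|y-m|^2-\zeta^\top y\Big\}.$$

An epoch has the five phases below. Here $s$ is the time since the current phase began, and $A$ is a design parameter. An agent with no listed target uses $q_i=x_i$ and stays still.

| Phase | Length | Target |
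|---|---|---|
| 1. Gather | $AT$ | $q_i=\Pi_i^\mu(m_i)$ for all $i$ |
| 2. Negotiate | $T$ | $q_i=x_i+\delta P_i(\lambda_i)$ for all $i$ |
| 3. Point | $T$ | $q_1=x_2-\delta\big[Q_s\big((x_2-x_1)/\delta,\,x_2\big)-x_2\big]$ |
| 4. Amplify | $3T$ | $q_2=x_2+(x_2-x_1)/(1+\delta e^s)$ |
| 5. Follow | $T$ | $q_i=m_i$ for $i\ne2$ |

Every factor $1/\delta$ occurs inside a Lipschitz map whose value is multiplied by $\delta$. This is why the gain stays bounded.

**Lemma 3.2.** *For any $A$ and any sequence of epochs, (5) is a memoryless protocol with gain $K_0=6d/\sigma$. Admissible states remain admissible, and on them $|u_i|\le2R$.*

*Proof.* The function $e^{-s}f_1+\frac12(1-e^{-s})|\cdot|^2$ is $\sigma$-strongly convex on $\Omega_1$. By Lemma 2.1, $Q_s$ is a $1/\sigma$-Lipschitz function of $\zeta+(1-e^{-s})m$. The five targets therefore have Lipschitz constants at most $1$, $1+2d/\sigma$, $2+3/\sigma$, $3$ and $1$. Projections are nonexpansive, so the gain is at most $K_0$.

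Integrating (5) gives
$$x_i(t)=e^{-(t-t_0)}x_i(t_0)+\int_{t_0}^te^{-(t-r)}\Pi_i(q_i(r))\,dr. \tag{6}$$
This is an average of points of $\Omega_i$, whatever the targets are. Hence $x_i(t)\in\Omega_i$, and the input bound follows. $\square$

The first phase brings the agents together at a point of $\Omega^\mu=\bigcap_i\Omega_i^\mu$. It also preserves, up to a constant, the accuracy already achieved.

**Lemma 3.3.** *There are $C,c_1>0$, depending only on the graph and the constraints, such that if $\mu\le\gamma/2$, then during Phase 1*
$$\min_{y\in\Omega^\mu}\|x(s)-y\|\le Ce^{-c_1s},\qquad\|x(s)-x^*\|\le C\big(\|x(0)-x^*\|+\mu\big).$$

*Proof.* For $z\in\Omega_1$, put $h=\max_{i,k}(g_{ik}(z)+\mu)_+$ and $\theta=h/(h+\gamma/2)$. By convexity, $(1-\theta)z+\theta y^\circ\in\Omega^\mu$, so $\operatorname{dist}(z,\Omega^\mu)\le4Rh/\gamma$. The $g_{ik}$ are Lipschitz on bounded sets, and $h\le\mu$ when $z=x^*$. Hence
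$$\operatorname{dist}(z,\Omega^\mu)\le C\max_i\operatorname{dist}(z,\Omega_i^\mu),\qquad\operatorname{dist}(x^*,\Omega^\mu)\le C\mu. \tag{7}$$

Fix $y\in\Omega^\mu$ and let $W_y=\sum_id_i|x_i-y|^2$. In this phase $\dot x_i=q_i-x_i$, so
$$\frac d{ds}|x_i-y|^2=|q_i-y|^2-|x_i-y|^2-|q_i-x_i|^2. \tag{8}$$
The projection inequality and the variance identity give
$$|q_i-y|^2\le|m_i-y|^2-|q_i-m_i|^2,$$
$$d_i|m_i-y|^2=\sum_{j\in\mathcal N_i}\big(|x_j-y|^2-|x_j-m_i|^2\big).$$
Summing, we get $\dot W_y\le-E$, where
$$E=\sum_i\Big(d_i|q_i-x_i|^2+d_i|q_i-m_i|^2+\sum_{j\in\mathcal N_i}|x_j-m_i|^2\Big).$$

On each edge $|x_i-x_j|\le3\sqrt E$, and $\operatorname{dist}(x_i,\Omega_i^\mu)\le\sqrt E$ for each $i$. Connectivity and (7), with $z=x_1$, show that $W=\min_{y\in\Omega^\mu}W_y$ is at most $CE$. Thus $D^+W\le-E\le-W/C$, which proves the first estimate. For the second, take $y\in\Omega^\mu$ nearest to $x^*$, and use (7) and $\dot W_y\le0$. $\square$

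The second phase minimizes the dual function
$$\Phi(\lambda)=\sum_i\big[f_i^*(\lambda_i)+f_i(x^*)\big],\qquad\lambda\in S,$$
where $f_i^*$ is the conjugate over $\Omega_i$. Write $P(\lambda)=(P_i(\lambda_i))_i$. Summing (1) with $y=x^*$ gives
$$\Phi(\lambda)\ge\tfrac\sigma2\|P(\lambda)-x^*\|^2. \tag{9}$$

**Lemma 3.4.** *On $(S,\langle\cdot,\cdot\rangle_*)$, the function $\Phi$ has gradient $LP(\lambda)$ and satisfies the hypotheses of Lemma 2.3.*

The proof is in the Appendix. We can now analyze a whole epoch.

**Lemma 3.5.** *Let $A\ge2/c_1$. There are $M,\rho>0$ such that the following holds for every $T\ge1$. If an epoch starts at an admissible state with error $e_0=\|x-x^*\|$, then*
$$\begin{aligned}\|x-x^*\|&\le M(e_0+e^{-\rho T})&&\text{throughout the epoch},\\ \|x-x^*\|&\le Me^{-\rho T}&&\text{at its end}.\end{aligned} \tag{10}$$

*Proof.* Errors never exceed $2R$. Any bounded range of $T$ is therefore covered by enlarging $M$, and we may assume that $T$ is large.

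*Phase 1.* By Lemma 3.3, the error stays below $C(e_0+\mu)$, and at the end $\|x-\bar y\|\le C\delta$ for some $\bar y\in\Omega^\mu$. A ball $B$ of radius $c\mu$ about $\bar y$ lies in every $\Omega_i$. Since $\delta T/\mu\to0$, points within $O(\delta T)$ of $\bar y$ lie in $B$ for large $T$.

*Phase 2.* Consider the equations without the projections, namely $\dot x_i=\delta P_i(\lambda_i)$. Since $|P_i|\le R$, all positions and targets stay within $C\delta T$ of $\bar y$, hence in $B$. By uniqueness, this is the actual solution.

The vector $\lambda=-Lx/\delta\in S$ starts in a fixed bounded set and satisfies $\dot\lambda=-LP(\lambda)$. Let $\zeta_0=(x_2-x_1)/\delta$ be the final value of $\lambda_1$, and put $\xi=P_1(\zeta_0)$. Lemmas 2.3 and 3.4, together with (9), give
$$|\zeta_0|\le C,\qquad|\xi-x^*|\le Ce^{-cT}. \tag{11}$$

*Phase 3.* Agent 2 rests at a point $m$. We claim that
$$x_1(s)=m-\delta\zeta(s),\qquad\zeta(s)=e^{-s}\zeta_0+(1-e^{-s})(\xi-m).$$
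Up to an additive constant, the function minimized in $Q_s(\zeta(s),m)$ is
$$e^{-s}\big(f_1(y)-\zeta_0^\top y\big)+\frac{1-e^{-s}}2|y-\xi|^2.$$
Both terms are minimized over $\Omega_1$ at $\xi$. Thus $Q_s(\zeta(s),m)=\xi$ for all $s$. In other words, agent 1 can recover $\xi$ at every instant, although it is overwriting the displacement that stored $\zeta_0$.

Along the claimed curve, the target is the constant point $q_1=m-\delta(\xi-m)\in B$, and $\dot x_1=q_1-x_1$. Uniqueness proves the claim. All agents remain in $B$, so the error in Phases 2 and 3 is at most $C(e_0+\mu)$. By (11), at the end of Phase 3,
$$\Big|\frac{x_2-x_1}\delta-(x^*-x_2)\Big|\le Ce^{-cT}. \tag{12}$$

*Phase 4.* Agent 1 rests at a point $a\in B\subset\Omega_2$. Put
$$b(s)=\frac{\delta e^s}{1+\delta e^s},\qquad z(s)=a+b(s)(x^*-a).$$
Then $\dot b=b(1-b)$ and $q_2=x_2+(1-b)(x_2-a)$. At $x_2=z$, the target is $a+b(2-b)(x^*-a)$. This point lies on the segment from $a$ to $x^*$, hence in $\Omega_2$. It follows that $z$ solves the equation of agent 2.

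For the actual solution, nonexpansiveness of $\Pi_2$ gives
$$D^+|x_2-z|\le(2-b)|x_2-z|-|x_2-z|=\frac{\dot b}b\,|x_2-z|.$$
Since $b\le1$ and $b(0)=\delta/(1+\delta)$, we obtain from (12)
$$|x_2(s)-z(s)|\le\frac{|x_2(0)-z(0)|}{b(0)}=\Big|\frac{x_2(0)-a}\delta+x_2(0)-x^*\Big|\le Ce^{-cT}.$$
Consequently,
$$|x_2(s)-x^*|\le(1-b(s))|a-x^*|+Ce^{-cT}.$$
This is at most $C(e_0+e^{-cT})$ throughout the phase. At the end it is at most $Ce^{-cT}$, because $1-b(3T)\le e^{-T}$.

*Phase 5.* Put $r_i=|x_i-x^*|$. The number $r_2$ is constant. Since $x^*\in\Omega_i$,
$$D^+r_i\le\frac1{d_i}\sum_{j\in\mathcal N_i}r_j-r_i,\qquad i\ne2.$$
The corresponding system of equalities is cooperative. It is the backward equation of the continuous-time random walk absorbed at node 2. By connectivity, this walk survives until time $s$ with probability at most $Ce^{-cs}$. Comparison gives
$$r_i(s)\le\max_jr_j(0),\qquad r_i(T)\le r_2+Ce^{-cT}.$$
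Both parts of (10) follow. $\square$

In the rest of this section $A\ge2/c_1$ is fixed, and constants may depend on it.

### 3.1 Case I: Epochs of Equal Length

Repeating one epoch gives a periodic protocol.

**Theorem 3.6.** *For every $\varepsilon\in(0,1/2]$, there is $T$ such that the periodic protocol (5), of gain $K_0$, settles to accuracy $\varepsilon$ in time $\tau\le C\ln(1/\varepsilon)$.*

*If the neighbors' positions are sensed with errors of size at most $\nu$, the constraints still hold at all times, and the error for $t\ge t_0+\tau$ is at most $\varepsilon+\nu\varepsilon^{-CK_0}$.*

*Proof.* Take
$$T=\max\{1,\rho^{-1}\ln(M(M+1)/\varepsilon)\},\qquad\tau=2(A+6)T.$$
If $t\ge t_0+\tau$, a complete epoch has been executed before the one containing $t$. By (10), the error at time $t$ is at most $M(M+1)e^{-\rho T}\le\varepsilon$.

Sensing errors change only the targets, so (6) still gives admissibility. They perturb the vector field by at most $K_0\nu$. Apply (2) on $[t-\tau,t]$, comparing with the error-free solution that starts at $x(t-\tau)$. $\square$

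### 3.2 Case II: Epochs of Doubling Length

Now give epoch $k=0,1,2,\dots$ the parameter $T=2^k$.

**Theorem 3.7.** *This protocol is memoryless and has gain $K_0$. There are $C,c>0$ such that every solution starting from an admissible state at a time $t_0\ge0$ satisfies*
$$x_i(t)\in\Omega_i,\qquad|u_i(t)|\le2R,\qquad|x_i(t)-x^*|\le Ce^{-c(t-4t_0)}$$
*for all $i$ and all $t\ge t_0$.*

*Proof.* By Lemma 3.2, only the last estimate remains. Put $\alpha=A+6$. Epoch $k$ begins at time $s_k=\alpha(2^k-1)$, and $s_{k+1}=4s_{k-1}+3\alpha$.

Suppose that $t\in[s_k,s_{k+1}]$ and $t\ge4t_0+3\alpha$. Then $k\ge1$ and $s_{k-1}\ge t_0$, so epoch $k-1$ was executed in full. By (10),
$$\|x(t)-x^*\|\le M(M+1)e^{-\rho2^{k-1}}\le M(M+1)e^{-\rho t/(4\alpha)}.$$
For $t<4t_0+3\alpha$, use the bound $2R$ and enlarge $C$. $\square$

*Remark 1.* No protocol of finite gain $K$ converges faster than exponentially from all admissible states. Indeed, the distance between two solutions at time $t$ is at least $e^{-Kt}$ times their distance at time 0. Section 5 shows that a delay proportional to $t_0$ is also unavoidable.

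## 4. Optimal Consensus for Double-integrator Agents

Now let $\dot x_i=v_i$ and $\dot v_i=u_i$. Each agent knows its own velocity but not those of its neighbors. Put $p_i=x_i+v_i$ and $X=(x,p)$. We use Definition 3.1 with $X$ in place of $x$, and call $X$ admissible if $x_i,p_i\in\Omega_i$ for all $i$. This includes every feasible start from rest. Some restriction on the initial velocities is necessary, since an agent on its boundary with outward velocity leaves its set under any bounded input.

We use the control law
$$u_i=\Pi_i(q_i)-p_i-v_i, \tag{13}$$
which gives
$$\dot x_i=p_i-x_i,\qquad\dot p_i=\Pi_i(q_i)-p_i.$$
The quantities $m_i$ and $\lambda_i$ are still computed from positions. The default target is now $q_i=p_i$, and the timetable has two pauses.

| Phase | Length | Target |
|---|---|---|
| 1 | $AT$ | $q_i=\Pi_i^\mu(m_i)$ for all $i$ |
| 2 | $T$ | $q_i=p_i+\delta P_i(\lambda_i)$ for all $i$ |
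| Pause | $AT$ | default |
| 3 | $T$ | $q_1=x_2-\delta\big[Q_s\big((x_2-p_1)/\delta,\,x_2\big)-x_2\big]$ |
| Pause | $AT$ | default |
| 4 | $3T$ | $q_2=p_2+(p_2-x_1)/(1+\delta e^s)$ |
| 5 | $T$ | $q_i=m_i$ for $i\ne2$ |

**Lemma 4.1.** *The protocol (13) is memoryless, has gain $K_0$, preserves admissibility, and satisfies $|u_i|\le4R$ on admissible states. For every sufficiently large $A$, there are $M,\rho>0$ such that (10) holds for all $T\ge1$, with $X$ in place of $x$.*

*Proof.* The gain is computed as in Lemma 3.2. The averaging formula (6), applied first to $p_i$ and then to $x_i$, gives admissibility and hence the input bound. It also shows that $x_i$ is an average of its initial value and past values of $p_i$. For (10), we may again assume that $T$ is large.

*Phase 1.* Adding the analogues of (8) for $p_i$ and $x_i$ gives
$$\frac d{ds}\big(|p_i-y|^2+|x_i-y|^2\big)=|q_i-y|^2-|x_i-y|^2-|q_i-p_i|^2-|p_i-x_i|^2.$$
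Thus $W_y=\sum_id_i(|p_i-y|^2+|x_i-y|^2)$ satisfies $\dot W_y\le-E'$. Here $E'$ is obtained from $E$ by replacing $|q_i-x_i|^2$ with $|q_i-p_i|^2+|p_i-x_i|^2$.

Since $E\le2E'$ and $|p_i-x_i|^2\le E'$, we still have $\min_{y\in\Omega^\mu}W_y\le CE'$. Lemma 3.3 therefore holds for $X$, with some rate $c_2$. Fix
$$A\ge\max\{2/c_2,\ 4K_0+1\}.$$
The phase ends with $\|X-\bar y\|\le C\delta$ for some $\bar y\in\Omega^\mu$.

*Phase 2.* As before, all states and targets stay within $C\delta T$ of $\bar y$, and the projections are inactive. For $\lambda=-Lx/\delta$,
$$\lambda+\dot\lambda=-Lp/\delta,\qquad\ddot\lambda+\dot\lambda=-LP(\lambda).$$
The initial values of $\lambda$ and $\dot\lambda$ lie in a fixed bounded subset of $S$. Lemma 2.3, (9) and the Lipschitz continuity of $P_1$ show that (11) holds for the final value of
$$\zeta_0=(p_2-p_1)/\delta=\lambda_1+\dot\lambda_1.$$
So $p$ now has all the properties of $x$ that were used after Phase 2 in Lemma 3.5.

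*Phases 3 and 4.* Let $\hat x$ be the single-integrator solution through these two phases, started from this $p$. During a pause, $p$ is constant and $\|x-p\|$ falls to at most $\nu=2Re^{-AT}$. Therefore $|x_2-p_2|\le\nu$ throughout Phase 3, and $|x_1-p_1|\le\nu$ throughout Phase 4.

With the pauses removed from the time axis, $p$ solves the equations of $\hat x$ with a perturbation of size at most $K_0\nu$, for a time $4T$. By (2),
$$\|p-\hat x\|\le\nu e^{4K_0T}\le2Re^{-T}.$$
The estimates for $\hat x$ in Lemma 3.5 give $\|p-x^*\|\le C(e_0+e^{-cT})$ throughout, and the same bound follows for $x$ by averaging. They also give $|p_2-x^*|\le Ce^{-cT}$ at the end of Phase 4.

*Phase 5.* Put $r_i=|x_i-x^*|$ and $r_i'=|p_i-x^*|$. Then $r_2'$ is constant, and
$$D^+r_i\le r_i'-r_i\quad\text{for all }i,\qquad D^+r_i'\le\frac1{d_i}\sum_{j\in\mathcal N_i}r_j-r_i'\quad\text{for }i\ne2.$$
The comparison system is that of a Markov chain on $2N$ states. Its absorbing state corresponds to $p_2$ and is reachable from every state. Hence the largest error does not increase, and its final value is at most $r_2'+Ce^{-cT}$. $\square$

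Fix such an $A$. An epoch now has length $(3A+6)T$.

### 4.1 Case I: Epochs of Equal Length

**Theorem 4.2.** *Both statements of Theorem 3.6 hold for double integrators under the periodic protocol (13).*

*Proof.* That proof uses only the gain, the invariance of admissible states for arbitrary targets, and (10). These hold by Lemma 4.1 and its proof. Replace $A+6$ by $3A+6$. $\square$

### 4.2 Case II: Epochs of Doubling Length

**Theorem 4.3.** *Under (13) with epoch parameters $T=2^k$, there are $C,c>0$ such that every solution starting from an admissible state at a time $t_0\ge0$ satisfies*
$$x_i(t)\in\Omega_i,\qquad|u_i(t)|\le4R,\qquad|x_i(t)-x^*|+|v_i(t)|\le Ce^{-c(t-4t_0)}$$
*for all $i$ and all $t\ge t_0$.*

*Proof.* Repeat the proof of Theorem 3.7 with Lemma 4.1 and $\alpha=3A+6$. Finally, $|v_i|=|p_i-x_i|\le2\|X-x^*\|$. $\square$

## 5. An Example and Lower Bounds

Let $\mathcal P_0$ be the problem in which every agent has cost $\frac12|x|^2$ and constraint $|x|^2\le4$. For $|y|\le1$ and $l\in\{1,2\}$, obtain $\mathcal P_l(y)$ by changing the cost of agent $l$ to $\frac12|x-Ny|^2$. The optimum of $\mathcal P_0$ is $0$, and that of $\mathcal P_l(y)$ is $y$.

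To illustrate an epoch with large $T$, take two scalar single integrators at the origin in $\mathcal P_1(1)$. Phase 2 gives $\lambda_1(s)=-1+e^{-2s}$, so $\xi=1+e^{-2T}$. The optimum has thus been computed while the agents moved only $O(Te^{-2T})$. Phase 3 places agent 1 about $\delta$ to the left of agent 2. Phase 4 carries agent 2 to $1+O(e^{-T})$, and in Phase 5 agent 1 follows.

The same problems give lower bounds for **every** memoryless protocol of gain $K$, for either agent dynamics and on any graph. Let $F_0$ and $\varphi_{t,s}$ be its vector field and flow in $\mathcal P_0$. We say that it has *amplification at most $\Gamma$* if all the maps $\varphi_{t,s}$ with $t\ge s$ are $\Gamma$-Lipschitz.

For example, consider the projected gradient law with componentwise $\tanh$ coupling,
$$\dot x_i=\Pi_i\Big(x_i-\alpha(t)\nabla f_i(x_i)-\beta_1\sum_{j\in\mathcal N_i}\tanh\big(\beta_2(x_i-x_j)\big)\Big)-x_i,$$
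where $0\le\alpha(t)\le1$, $\beta_1,\beta_2>0$ and $2d\beta_1\beta_2\le1$. In $\mathcal P_0$, the argument of the projections is a unit gradient step for a convex function with 2-Lipschitz gradient. The flow is therefore nonexpansive in the Euclidean norm, and the amplification is at most $\sqrt N$.

Write $\mathbf y$ for the state in which all agents rest at $y$.

**Lemma 5.1.** *Suppose that $\mathcal P_1(y)$ and $\mathcal P_2(y)$ have solutions $X'$ and $X''$ whose errors for $t\ge s$ are at most a nonincreasing function $\varepsilon(t)$. Then there is a curve $Z$ such that, for $t\ge s$,*
$$\|Z(t)-y\|\le\varepsilon(t),\qquad\|\dot Z-F_0(t,Z)\|\le2K\varepsilon(t). \tag{14}$$
*In particular,*
$$\|\varphi_{t,s}(\mathbf y)-y\|\le3\varepsilon(s)e^{K(t-s)}. \tag{15}$$

*Proof.* Let $Z$ take the state of agent 1 from $X''$ and all other states from $X'$. Each agent is taken from a problem in which it has the same data, and hence the same feedback, as in $\mathcal P_0$. Both $\|Z-X'\|$ and $\|Z-X''\|$ are at most $2\varepsilon$, which proves (14). Now (2), with $\nu=2\varepsilon$, gives (15). $\square$

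Note that $Z(s)$ is admissible whenever $\varepsilon(s)\le1$.

**Theorem 5.2.** *Let $|y|=1$ and $0<\varepsilon<1/4$. If the protocol settles to accuracy $\varepsilon$ in time $\tau$ on $\mathcal P_0$, $\mathcal P_1(y)$ and $\mathcal P_2(y)$, then*
$$K\tau\ge\ln\frac1{4\varepsilon}.$$
*If it also has amplification at most $\Gamma$, then $\Gamma K\tau\ge1/(4\varepsilon)$.*

*Proof.* Apply Lemma 5.1 with $s=\tau$ and $t=2\tau$. Since $\|\varphi_{2\tau,\tau}(\mathbf y)\|\le\varepsilon$, (15) gives $1-\varepsilon\le3\varepsilon e^{K\tau}$. Since $\|\varphi_{2\tau,\tau}(Z(\tau))\|\le\varepsilon$, (3) and (14) give $1-2\varepsilon\le2\Gamma K\varepsilon\tau$. Both claims follow from $\varepsilon<1/4$. $\square$

Thus Theorems 3.6 and 4.2 have the optimal order in $\varepsilon$, and they are exponentially faster than any protocol with fixed gain and amplification. The next theorem concerns exact convergence.

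**Theorem 5.3.** *Suppose that, on all the problems above, every solution from an admissible state and any initial time converges to the optimum. Fix $|y|=1$. Let $\varepsilon(t)\downarrow0$ bound the errors of the solutions of $\mathcal P_1(y)$ and $\mathcal P_2(y)$ that start at $\mathbf 0$ at time 0.*

1. *The protocol is neither time-invariant nor periodic.*
2. *In $\mathcal P_0$, the solution starting at $\mathbf y$ at time $t_0$ has error at least $1/2$ as long as $t-t_0\le K^{-1}\ln\big(1/(6\varepsilon(t_0))\big)$.*
3. *If the amplification is finite, then $\int_0^\infty\varepsilon=\infty$.*
4. *For single integrators, suppose that $\{x_1=\dots=x_N\}$ is invariant in $\mathcal P_0$, and that the same bound $\varepsilon$ is valid for all $|y|\le1$. Then $\int_0^\infty\varepsilon=\infty$.*

*Proof.* (1) If $F_0$ has period $\omega$, then $\varphi_{t,0}=\varphi_{t+k\omega,k\omega}$. Letting $k\to\infty$ in (15) gives $\varphi_{t,0}(\mathbf y)=\mathbf y$ for all $t$. This contradicts convergence to 0.

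(2) This is immediate from (15).

(3) Take $s$ with $\varepsilon(s)\le1$. As $t\to\infty$, we have $Z(t)\to\mathbf y$ and $\varphi_{t,s}(Z(s))\to\mathbf 0$. By (3), $1\le2\Gamma K\int_s^\infty\varepsilon$. This holds for all large $s$, so the integral diverges.

(4) Suppose that the integral is finite. Choose $s$ with $3e^K\sum_{k\ge0}\varepsilon(s+k)<1/4$. In $\mathcal P_0$, start all agents at time $s$ at one point of norm $1/2$. They share a position $w(t)$ from then on. As long as $|w(s+k)|\le1$, (15) gives
$$|w(s+k+1)-w(s+k)|\le3e^K\varepsilon(s+k).$$
By induction, $1/4<|w(s+k)|<3/4$ for all $k$. This contradicts convergence. $\square$

For an exponential $\varepsilon$, part 2 forces a delay proportional to $t_0$, as in Theorems 3.7 and 4.3. Part 3 excludes every rate $O(t^{-1-c})$ for protocols with finite amplification. Part 4 applies to identical feedbacks on a regular graph, which explains why we single out two agents.

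*Remark 2.* The curve $Z$ is an exact solution of $\mathcal P_0$ when the neighbors' positions are sensed with suitable errors of size at most $2\varepsilon$. Such errors can hold the network near the wrong point $y$ forever. Every memoryless protocol of accuracy $\varepsilon$ therefore needs sensing errors below $2\varepsilon$. By Theorems 3.6 and 4.2, errors bounded by a sufficiently high fixed power of $\varepsilon$ can be tolerated.

## 6. Conclusion

Memoryless agents with a fixed finite gain can solve the constrained optimal consensus problem exactly and exponentially, while satisfying their private constraints at all times. This holds for first- and second-order dynamics, with no exchange of velocities, gradients or estimator states. The optimal settling time has order $\log(1/\varepsilon)$, compared with at least $1/\varepsilon$ under bounded amplification.

The construction needs a common clock and coordinate frame, two designated neighbors, a sufficiently large parameter $A$, and the ability of each agent to solve its own convex subproblems. We have not optimized the dependence of the rate on the graph or on the conditioning. Under persistent sensing noise, the periodic version is the appropriate one.

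## 7. Appendix

We prove Lemma 3.4. The argument follows the usual route from Hoffman's lemma to an error bound; compare Luo and Tseng (1993) and Hager and Gowda (1999).

*Gradient and sublevel sets.* For $h\in S$, Lemma 2.1 gives
$$D\Phi(\lambda)h=P(\lambda)^\top h=\langle LP(\lambda),h\rangle_*.$$
So the gradient is $G=LP$, which is Lipschitz. A ball of some radius $r_0>0$ about $y^\circ$ lies in every $\Omega_i$. Hence $f_i^*(\lambda_i)\ge\lambda_i^\top y^\circ+r_0|\lambda_i|-C$, and $\Phi(\lambda)\ge r_0\sum_i|\lambda_i|-C$ on $S$. The sublevel sets are therefore bounded.

*Dual solutions.* Define the polyhedra
$$J_i=\nabla f_i(x^*)+\operatorname{cone}\{\nabla g_{ik}(x^*):g_{ik}(x^*)=0\},\qquad\Lambda=S\cap\prod_iJ_i.$$
The KKT conditions for (4) show that $\Lambda$ is nonempty. For $\lambda\in\Lambda$, the KKT conditions for the local problems give $P_i(\lambda_i)=x^*$, so $\Phi(\lambda)=0$.

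*Error bound.* Let $\lambda$ range over a bounded subset of $S$. Put $\xi_i=P_i(\lambda_i)$ and $r=\max_i|\xi_i-x^*|$. We claim that
$$\operatorname{dist}(\lambda,\Lambda)\le Cr. \tag{16}$$
Choose $r_1>0$ such that every constraint inactive at $x^*$ is inactive within distance $r_1$ of $x^*$. For $r\ge r_1$, (16) follows from boundedness. For $r<r_1$, the local KKT conditions give
$$\lambda_i=\nabla f_i(\xi_i)+\sum_k\theta_{ik}\nabla g_{ik}(\xi_i),\qquad\theta_{ik}\ge0,$$
where $\theta_{ik}>0$ only for constraints active at $\xi_i$, and hence at $x^*$. For these constraints, convexity gives $\nabla g_{ik}(\xi_i)^\top(\xi_i-y^\circ)\ge\gamma$. Therefore
$$\gamma\sum_k\theta_{ik}\le(\lambda_i-\nabla f_i(\xi_i))^\top(\xi_i-y^\circ)\le C.$$
The point $\nabla f_i(x^*)+\sum_k\theta_{ik}\nabla g_{ik}(x^*)$ belongs to $J_i$. It lies within $Cr$ of $\lambda_i$, because the multipliers are bounded and the gradients are Lipschitz on $\Omega_i$. Lemma 2.2, applied to $\prod_iJ_i$ and $S$, proves (16).

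*Polyak–Łojasiewicz inequality.* Let $\lambda^*\in\Lambda$ be nearest to $\lambda$. Convexity, (16) and (9) give
$$\Phi(\lambda)\le\langle G(\lambda),\lambda-\lambda^*\rangle_*\le C|G(\lambda)|_*\sqrt{\Phi(\lambda)}.$$
Thus $\Phi\le C|G|_*^2$ on the bounded set. $\square$
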